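# An Area Law for Partitioned Kernel Ridge Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Partitioned solvers such as ParK replace one kernel ridge regression problem by many small ones. In exchange, the sum of the local effective dimensions exceeds the global one. We ask which partitions of the data make this excess smallest. For Matérn kernels of any smoothness, in any dimension $d\ge2$, we prove that the rescaled excess Γ-converges to the area of the interfaces between cells, weighted by a power of the data density. No regularity is imposed on the cells. Optimal partitions under a size constraint therefore converge to area-minimizing partitions. When the number of cells grows, we find the leading term of the least excess. It is governed by Kelvin's foam problem, and in the plane by the hexagonal honeycomb.

## 1 Introduction

Kernel ridge regression (KRR) is expensive on large samples. A common remedy is to cut the data into cells and fit each cell separately. Memory limits the size of the cells but leaves their shape free.

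Two lines of work bear on this choice. The first proves learning rates for given partitions [13, 16, 17]. A central quantity there is the sum of the local effective dimensions, which [13] and [17] control by assumption. The second constructs the partition. In ParK, Carratino, Vigogna, Calandriello and Rosasco [4] bound that sum by the minimal principal angle between cells, and choose Voronoi cells in feature space with the aim of keeping it small.

In this paper we ask which partitions actually minimize the sum. For Matérn kernels and dense data the angle cannot tell, since it tends to zero for every partition. We show that the deciding quantity is the area of the interfaces. The minimization runs over all partitions of the sample, so cells may interlace or be scattered as dust. Moreover, the effective dimension is a nonlinear spectral quantity, to which a cell of tiny mass can contribute a full unit. Our main step shows that such dust can be removed almost for free, after which the problem is local.

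Section 2 recalls the estimators and Section 3 poses the problem. Section 4 contains the results and Section 5 their limitations. The proofs are in Appendix A.

## 2 Background

We observe $y_i=f_*(x_i)+\varepsilon_i$ at fixed inputs $x_1,\dots,x_n$. The excess risk of an estimate $f$ is $\mathcal R(f)=\frac1n\sum_i|f(x_i)-f_*(x_i)|^2$. Given a kernel $K$ with kernel matrix $K_n$, and $\lambda>0$, the KRR estimator $\hat f$ has fitted values $K_n(K_n+n\lambda)^{-1}Y$.

A partition $\Pi$ divides the sample into cells $[n]_q$ of sizes $n_q$, with kernel matrices $K_q$ and outputs $Y_q$. As in [4], cell $q$ is regularized with $\lambda_q=\lambda n/n_q$. We solve the local problems exactly, so the partitioned estimator $\bar f$ has fitted values $K_q(K_q+n\lambda)^{-1}Y_q$ on cell $q$. The global and local effective dimensions are
$$\mathcal N(\lambda)=\operatorname{Tr}K_n(K_n+n\lambda)^{-1},\qquad \mathcal N_q(\lambda_q)=\operatorname{Tr}K_q(K_q+n\lambda)^{-1}.\tag{1}$$

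## 3 The price of a partition

We call *price* of $\Pi$ the quantity
$$\Delta(\Pi)=\sum_q\mathcal N_q(\lambda_q)-\mathcal N(\lambda).\tag{2}$$
In [4] it enters an upper bound on the risk. On average over the target, it is exactly the loss caused by partitioning.

**Proposition 1.** *Let $f_*$ be a centered Gaussian process with covariance $\frac{\sigma^2}{n\lambda}K$, and let the noise be independent $N(0,\sigma^2)$. Then*
$$\mathbb E\,\mathcal R(\bar f)-\mathbb E\,\mathcal R(\hat f)=\frac{\sigma^2}{n}\Delta(\Pi).$$
*No estimator that predicts on each cell from the outputs of that cell has smaller expected risk than $\bar f$.*

Indeed, on cell $q$ the estimator $\bar f$ is the posterior mean given $Y_q$, and the posterior covariance is $\sigma^2K_q(K_q+n\lambda)^{-1}$.

The design problem is therefore
$$\Delta^*(\beta)=\min\{\Delta(\Pi):\ n_q\le\beta n\text{ for all }q\},$$
with the number of cells left free.

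## 4 Theory

### 4.1 Definitions and assumptions

All limits are taken as $n\to\infty$, with $\lambda=\lambda_n\to0$.

**Assumption 1.** The inputs lie in $\mathcal X=(0,1)^d$ with $d\ge2$. For some real $s>d/2$,
$$K(x,x')=(2\pi)^{-d}\int e^{i\xi\cdot(x-x')}(1+|\xi|^2)^{-s}d\xi .$$

This is the Matérn kernel of smoothness $\nu=s-d/2$. We set
$$\ell=\lambda^{1/(2s)},\qquad\alpha=\frac{d-1}{2s}.$$
The length $\ell$ is the bandwidth of KRR.

**Assumption 2.** There is a continuous positive probability density $p$ on $[0,1]^d$ such that, for every fixed $a>0$,
$$\frac{\#\{i:x_i\in B\}}{n\int_Bp}\to1$$
uniformly over axis-parallel cubes $B\subset\mathcal X$ of side $a\ell$.

By Chernoff's inequality and a union bound, i.i.d. inputs satisfy this almost surely when $n\ell^d/\log n\to\infty$. This covers both $\lambda=n^{-1/2}$, used in [4], and $\lambda=\sigma^2/n$.

**Area.** Let $\mathcal E=(E_1,\dots,E_Q)$ be a measurable partition of $\mathcal X$. If its cells have finite perimeter [2], let $J$ be the union of their reduced boundaries inside $\mathcal X$, and put
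$$\operatorname{Per}_p(\mathcal E)=\int_Jp^\alpha\,d\mathcal H^{d-1}.$$
Otherwise put $\operatorname{Per}_p(\mathcal E)=\infty$. We call $\mathcal E$ *polyhedral* if each cell is a finite union of convex polytopes with nonempty interior. We write $\Pi_n\to\mathcal E$ if $\frac1n\sum_{i\in[n]_q}\delta_{x_i}$ converges weakly to $1_{E_q}p\,dx$ for every $q$. Empty cells are allowed.

**Surface tension.** For $m\ge0$ and a measure $\omega$ on $\mathbb R^d$, let
$$a_m(u)=(2\pi)^{-d}\!\int(m^2+|\xi|^2)^s|\hat u|^2d\xi,\qquad G_m(\omega;z)=\sup_{u\in C_c^\infty}\Big\{2u(z)-a_m(u)-\int u^2d\omega\Big\}.\tag{3}$$
This is the posterior variance at $z$ given data of intensity $\omega$, in units where the bandwidth is one. We identify a density with its measure.

A *profile* is a function $w:\mathbb R^d\to[0,1]$ such that, for some $S,H>0$:

- $w$ is $S$-periodic in the first $d-1$ variables;
- $w=1$ for $z_d>H$, and $w=0$ for $z_d<-H$;
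- $w$ is constant on each of finitely many convex polytopes tiling $[0,S]^{d-1}\times[-H,H]$.

A profile describes one way of sharing the data near an interface between two cells. We define
$$\tau(w)=S^{1-d}\!\!\int_{[0,S]^{d-1}\times\mathbb R}\!\!\big[wG_0(w;z)+(1-w)G_0(1-w;z)-G_0(1;z)\big]dz,\qquad\tau=\inf_w\tau(w).\tag{4}$$
The constant $\tau$ depends only on $d$ and $s$.

**Kelvin's constant.** Let $A(L)$ be the infimum of the interface area over finite partitions of $(0,L)^d$ into sets of volume at most one. Then $A(L)\le dL^d$ and $A(L')\ge\lfloor L'/L\rfloor^dA(L)$. Hence $A_d=\lim_{L\to\infty}A(L)/L^d$ exists, and it is positive by the relative isoperimetric inequality. The honeycomb theorem of Hales [9], in its form for possibly disconnected regions of area at most one, gives $A_2=12^{1/4}$.

### 4.2 Main results

We begin with a fixed partition. Let $k$ and $\tilde k$ be the inverse Fourier transforms on $\mathbb R^d$ of $(1+|\xi|^{2s})^{-1}$ and $\log(1+|\xi|^{-2s})$.

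**Proposition 2.** *If $\Pi_n$ is induced by a fixed polyhedral partition $\mathcal E$, then*
$$\ell^{d-1}\Delta(\Pi_n)\to\tau_\flat\operatorname{Per}_p(\mathcal E),\qquad\tau_\flat=\tau(1_{z_d>0})=\int|z_d|\,k(z)\tilde k(z)\,dz.$$

Since $K$ decreases with distance, Voronoi cells in feature space are Euclidean Voronoi cells. Proposition 2 thus gives the price of ParK for any fixed centroids. Corrugated interfaces might be cheaper than flat ones, but only by a bounded factor.

**Proposition 3.** $\displaystyle 0<\int|z_d|\,k(z)^2dz\le\tau\le\tau_\flat<\infty.$

Our main theorem concerns arbitrary partitions of the sample.

**Theorem 4 (area law).** *Fix $Q$, and consider partitions into $Q$ cells.*

1. *If $\ell^{d-1}\Delta(\Pi_n)$ is bounded, a subsequence of $\Pi_n$ converges to a partition of finite perimeter.*
2. *If $\Pi_n\to\mathcal E$, then $\liminf\ell^{d-1}\Delta(\Pi_n)\ge\tau\operatorname{Per}_p(\mathcal E)$.*
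3. *For every $\mathcal E$ of finite perimeter there are $\Pi_n\to\mathcal E$ with $\ell^{d-1}\Delta(\Pi_n)\to\tau\operatorname{Per}_p(\mathcal E)$.*

This theorem and its local version solve the design problem to leading order.

**Theorem 5 (optimal partitions).**

1. *For fixed $\beta\in(0,1)$,*
$$\ell^{d-1}\Delta^*(\beta)\to\tau\min\Big\{\operatorname{Per}_p(\mathcal E):\int_{E_q}p\le\beta\text{ for all }q\Big\},$$
*the minimum being over finite partitions. Optimal partitions of the sample have at most $2/\beta+1$ nonempty cells. Every sequence of them has a subsequence converging to a minimizer of the right side.*
2. *If $\beta\to0$ and $\beta/\ell^d\to\infty$, then*
$$\Delta^*(\beta)=(1+o(1))\ \tau A_d\ \ell^{1-d}\beta^{-1/d}\int_{\mathcal X}p^{\alpha+1/d}\,dx.$$

Here $\mathcal N(\lambda)\asymp\ell^{-d}$. With $Q=1/\beta$, the least price is therefore of order $\mathcal N(\lambda)^{1-1/d}Q^{1/d}$ throughout the range $2\le Q\ll\mathcal N(\lambda)$. Optimal interfaces favor regions of low density, and this preference weakens as the kernel becomes smoother.

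In comparison, [4, Proposition 3] gives $\Delta\le K(x,x)\cos^2(\theta)\,\mathcal N(\lambda)/\lambda$, where $\theta$ is the minimal principal angle. In our setting every nontrivial partition separates two points at vanishing distance. Hence $\cos\theta\to1$, and that bound is of order $\mathcal N(\lambda)/\lambda$. The results of [13, 16, 17] are upper bounds for given partitions, while [10] studies the choice of blocks for a related log-determinant penalty.

Boundary terms in traces of truncated convolution operators are classical for a fixed regular domain with Lebesgue measure [12, 14, 18]. Proposition 2 is a sampled version with variable density, and its constant comes from the classical Wiener–Hopf calculation. Such expansions do not control minimizers, whose shape depends on $\lambda$. For Laplace eigenvalues, [7] overcomes this within the class of convex sets. Theorems 4 and 5 need no restriction on shape.

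Γ-convergence to a perimeter is known for pair interactions [1], graph cuts [8] and submodular energies of finite range [5]. We follow the general scheme of that literature, including the blow-up method of [6]. Those results do not cover $\Delta$, which is neither a sum over pairs nor of finite range. Our locality estimates are forms of the screening effect in kriging [15], and one of them uses weights in the spirit of [11].

## 5 Conclusions and limitations

For Matérn kernels, the statistical price of a partition is a weighted interface area, and the best partitions are asymptotically those of least area.

The main limitation is that $\tau$ is given by a variational formula with explicit bounds. We do not know whether $\tau=\tau_\flat$. The limiting optimal shapes do not depend on the answer. The second part of Theorem 5 identifies the optimal value, but does not show that optimal planar cells become hexagons. Finally, our risk statement is an average over targets, the local problems are solved exactly, and the proofs do not cover analytic kernels such as the Gaussian.

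## References

1. G. Alberti, G. Bellettini. A non-local anisotropic model for phase transitions: asymptotic behaviour of rescaled energies. *European J. Appl. Math.* 9, 1998.
2. L. Ambrosio, N. Fusco, D. Pallara. *Functions of Bounded Variation and Free Discontinuity Problems.* Oxford, 2000.
3. A. Braides, S. Conti, A. Garroni. Density of polyhedral partitions. *Calc. Var. PDE* 56, 2017.
4. L. Carratino, S. Vigogna, D. Calandriello, L. Rosasco. ParK: Sound and efficient kernel ridge regression by feature space partitions. arXiv:2106.12231, 2021.
5. A. Chambolle, A. Giacomini, L. Lussardi. Continuous limits of discrete perimeters. *ESAIM M2AN* 44, 2010.
6. I. Fonseca, S. Müller. Relaxation of quasiconvex functionals in $BV(\Omega,\mathbb R^p)$ for integrands $f(x,u,\nabla u)$. *Arch. Ration. Mech. Anal.* 123, 1993.
7. R. Frank, S. Larson. Two-term spectral asymptotics for the Dirichlet Laplacian in a Lipschitz domain. *J. Reine Angew. Math.* 766, 2020.
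8. N. García Trillos, D. Slepčev. Continuum limit of total variation on point clouds. *Arch. Ration. Mech. Anal.* 220, 2016.
9. T. Hales. The honeycomb conjecture. *Discrete Comput. Geom.* 25, 2001.
10. M. Hoxha. Geometry-aware block selection for sparse variational Gaussian processes. arXiv:2610.28256, 2026.
11. S. Jaffard. Propriétés des matrices « bien localisées » près de leur diagonale et quelques applications. *Ann. Inst. H. Poincaré C* 7, 1990.
12. M. Kac. Toeplitz matrices, translation kernels and a related problem in probability theory. *Duke Math. J.* 21, 1954.
13. N. Mücke. Reducing training time by efficient localized kernel regression. *AISTATS*, 2019.
14. R. Roccaforte. Asymptotic expansions of traces for certain convolution operators. *Trans. AMS* 285, 1984.
15. M. Stein. The screening effect in kriging. *Ann. Statist.* 30, 2002.
16. B. Szabo, A. Hadji, A. van der Vaart. Adaptation using spatially distributed Gaussian processes. arXiv:2312.14130, 2023.
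17. R. Tandon, S. Si, P. Ravikumar, I. Dhillon. Kernel ridge regression via partitioning. arXiv:1608.01976, 2016.
18. H. Widom. A theorem on translation kernels in $n$ dimensions. *Trans. AMS* 94, 1960.

## A Appendix

The constants $c,C$ depend only on $d,s,p$. Constants implicit in $O(\cdot)$ may depend on other fixed objects. We take $n$ large and omit it from the notation.

### A.1 Relevant quantities

Rescale the data by setting
$$\Omega=\mathcal X/\ell,\qquad\mu=(n\ell^d)^{-1}\sum_i\delta_{x_i/\ell}.$$
By Assumption 2, $\mu$ gives bounded mass to unit cubes, and vague limits of its translates have bounded densities. For measures with bounded mass on unit cubes, the supremum in (3) may be taken over $H^s(\mathbb R^d)$.

Write $G=G_\ell$. The space $H^s$ with squared norm $a_\ell$ has reproducing kernel $\ell^d\lambda^{-1}K(\ell z,\ell z')$. Let $\phi$ be its feature map, and let $C_\omega=\int\phi\otimes\phi\,d\omega$ for finitely supported $\omega$. Then
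$$G(\omega;z)=\langle\phi(z),(I+C_\omega)^{-1}\phi(z)\rangle,\qquad N(\omega):=\int G(\omega;z)\,d\omega=\operatorname{Tr}C_\omega(I+C_\omega)^{-1}.$$
For $\mu$ and its restrictions to cells, $N$ gives the quantities in (1). The function $N$ is concave and nondecreasing in $\omega$, while $G$ is nonincreasing. In particular,
$$N(\omega'')\le N(\omega')\le\int G(\omega;z)\,d\omega'\qquad\text{if }\omega\le\omega'\text{ and }\omega''\le\omega'.\tag{5}$$

A *fractional partition* is a finite family of positive measures $\omega_q$ with sum $\mu$. Its *cost measure* is
$$e=\sum_q\big(G(\omega_q;\cdot)-G(\mu;\cdot)\big)\,\omega_q\ge0,$$
and its price is $\Delta=e(\Omega)$. Merging cells decreases $e$.

For $p_0$ in the range of $p$, a profile $w$ defines a fractional partition $(p_0w,\,p_0(1-w))$ of $p_0\,dz$. We define its cost measure in the same way, using $G_0$. A dilation in (3) shows that the cost of one period is
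$$p_0^\alpha S^{d-1}\tau(w'),\qquad w'(z)=w(p_0^{-1/(2s)}z).\tag{6}$$

### A.2 Controlling the posterior variance

Let $\Lambda(z)=(1+|z|)^{2\nu}\log(2+|z|)$.

**Lemma 1.** *Let $\omega_j\to\omega$ vaguely, where $\omega$ is nonzero and absolutely continuous. Fix $\chi\in C_c^\infty$. There is $C'$ such that, for large $j$ and all $u\in H^s$,*
$$\sup_z\frac{u(z)^2}{\Lambda(z)}+\|\chi u\|_{H^s}^2\le C'\Big(a_0(u)+\int u^2d\omega_j\Big).\tag{7}$$

*Proof.* Let $u_0$ be the part of $u$ with frequencies $|\xi|\le1$, and let $P$ be its Taylor polynomial of degree $\lfloor\nu\rfloor$ at $0$. By Cauchy–Schwarz,
$$|(u-P)(z)|^2\le Ca_0(u)\int\Big|e^{iz\cdot\xi}-1_{|\xi|\le1}\sum_{r\le\nu}\frac{(iz\cdot\xi)^r}{r!}\Big|^2\frac{d\xi}{|\xi|^{2s}}\le Ca_0(u)\Lambda(z).$$
For the last step, split the integral at $|\xi|=1/(1+|z|)$ and at $|\xi|=1$.

Also $\|u-u_0\|_{H^s}^2\le Ca_0(u)$, and each derivative of $u_0$ of order greater than $\nu$ is uniformly $O(a_0(u)^{1/2})$. Hence $\|\chi(u-P)\|_{H^s}^2=O(a_0(u))$.

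It remains to bound $P$. Choose $\varphi\in C_c$ with $0\le\varphi\le1$ and $\int\varphi\,d\omega>0$. On polynomials of degree at most $\nu$, the forms $\int P^2\varphi\,d\omega_j$ converge to a positive definite form. Finally, $\int P^2\varphi\,d\omega_j\le2\int u^2d\omega_j+O(a_0(u))$. ∎

Call $\omega$ *$\delta$-thick at $z$* if $\omega(B(z,1/\delta))\ge\delta$. Suppose in addition that $\omega\le\mu$ or $\omega\le(\max p)\,dz$. A subsequence argument shows that (7), centered at $z$, holds uniformly over such measures for fixed $\delta$ and large $n$. In particular $G_m(\omega;z)\le C_\delta$.

In the other direction, testing (3) with multiples of a bump of radius $R\in[1,1/\ell]$ gives
$$G(\omega;z)\ge\big(CR^{-2\nu}+\omega(B(z,R))\big)^{-1}.\tag{8}$$
Thus $c\le G(\mu;z)\le C$ on $\Omega$.

**Lemma 2 (continuity).** *Let $\omega_j\to\omega$ be as in Lemma 1, and let $m_j\to0$. Then $G_{m_j}(\omega_j;\cdot)\to G_0(\omega;\cdot)$ locally uniformly.*

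*Proof.* The hypothesis is stable under convergent translations, so it suffices to treat $z=0$. Fixing $u$ in (3) shows that the lower limit is at least $G_0(\omega;0)$.

For the upper limit, fix an integer $M>s$. Let $Du(z,h)$ be the $M$-th difference of $u$ at $z$ with step $h$. Then $a_0(u)=\|Du\|^2$, the norm being that of $L^2(|h|^{-d-2s}dz\,dh)$ up to a constant factor.

By (7), a subsequence of near maximizers converges locally uniformly to a function $u$ with $u^2=O(\Lambda)$. Fatou's lemma gives $\|Du\|<\infty$ and
$$\limsup G_{m_j}(\omega_j;0)\le2u(0)-\|Du\|^2-\int u^2d\omega.$$
We must replace $u$ by a function of compact support.

Let $\chi$ be smooth, with $0\le\chi\le1$, equal to one on $B(0,1)$ and supported in $B(0,2)$. Put $\chi_r=\chi(2^{-r}\cdot)$ for integers $r\ge1$. The growth bound gives $\|\chi_ru\|_{L^2}^2=O(r4^{rs})$. Apply (7), for Lebesgue measure on the unit ball, to the near maximizers rescaled by $2^r$. In the limit we get
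$$\|D(\chi_ru)\|^2=O\Big(1+4^{-rs}\int_{B(0,2^r)}u^2\Big)=O(r).$$

Let $Z_i=\{2^{i-1}\le|z|+M|h|<2^i\}$ for $i\in\mathbb Z$. If $i\le r$, then $D(\chi_ru)=Du$ on $Z_i$. If $i>r+3$, then $D(\chi_ru)$ vanishes on $Z_i$ unless $|h|\ge c2^i$. The two bounds above therefore give
$$\|D(\chi_ru)\|_{Z_i}=O(\sqrt r\,2^{-(i-r)s})\qquad\text{for all }i>r.$$
For $\zeta_L=L^{-1}\sum_{L<r\le2L}\chi_r$ we obtain
$$\|D(\zeta_Lu)\|_{Z_i}\le\|Du\|_{Z_i}+O(L^{-1/2})\sum_{L<r\le2L,\ r<i}2^{-(i-r)s}.$$
By Young's inequality the right side is square summable in $i$, uniformly in $L$.

Since $D(\zeta_Lu)\to Du$ pointwise, the convergence also holds weakly. Mazur's lemma gives convex combinations $\zeta$ of the $\zeta_L$ with $\|D(\zeta u)\|\to\|Du\|$. They satisfy $\zeta(0)=1$ and $|\zeta u|\le|u|$. Mollifying $\zeta u$ gives the required test functions for $G_0(\omega;0)$. ∎

**Lemma 3 (screening).** *Let $(m,\bar\omega)$ be $(\ell,\mu)$ or $(0,p_0\,dz)$. Let $r\ge1$, with $B(z,r)\subset\Omega$ in the first case. If $\omega\le\bar\omega$, with equality on $B(z,r)$, then*
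$$G_m(\omega;z)-G_m(\bar\omega;z)\le Cr^{-d-\nu/3}.$$

*Proof.* In the first case add Lebesgue measure outside $\Omega$ to $\bar\omega$, which only lowers $G_m(\bar\omega;z)$. Translate so that $z=0$.

*Coercivity.* The form $F(v)=a_m(v)+\int v^2d\bar\omega$ is uniformly equivalent to $\|v\|_{H^s}^2$. Indeed, fix $0<\epsilon<\min(\nu,1)$. The squared $C^\epsilon$ norms of $v$ on the cubes of the unit grid sum to at most $C\|v\|_{H^s}^2$, which gives the upper bound. Cubes of a small fixed side $a$ have mass at least $ca^d$, so
$$\int v^2dz\le C\int v^2d\bar\omega+Ca^{2\epsilon}\|v\|_{H^s}^2.$$
For small $a$ this gives the lower bound.

Let $u$ solve $F(u,v)=v(0)$ for all $v$, so that $F(u)=G_m(\bar\omega;0)$.

*A reference kernel.* Let $k_m$ be the inverse transform of $(1+(m^2+|\xi|^2)^s)^{-1}$. For an integer $M>2s+d$, the $M$-th difference of this symbol with step $h$ is at most $C|h|^{2s}(1+|\xi|/|h|)^{2s-M}$. To see this, put $\zeta=(m,\xi)$. The symbol differs from one by at most $|\zeta|^{2s}$, and its $M$-th derivatives are at most $C|\zeta|^{2s-M}$. Taking $h=\pi x/|x|^2$ and integrating in $\xi$ gives
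$$|k_m(x)|\le C(1+|x|)^{-d-2s}.$$

*Decay of $u$.* On $L^2(\bar\omega+dz)$ define $\mathcal Kf=k_m*\big(f\,(\bar\omega-dz)\big)$. Then $(I+\mathcal K)u=k_m$. Moreover $\|f\|\le C\|(I+\mathcal K)f\|$ for all $f$. Indeed, with $f_0=(I+\mathcal K)f$ we have $F(\mathcal Kf,v)=\int f_0v\,(d\bar\omega-dz)$, and coercivity bounds $\mathcal Kf$ by $f_0$.

Let $\gamma=s+d+\nu/2$, so that $\gamma<2s+d/2$. Let $\varphi(x)=\min(R+|x|,R')^\gamma$ with $R'\ge R\ge1$. The kernel of $\varphi\mathcal K\varphi^{-1}-\mathcal K$ is bounded by $|k_m(x-y)|\,|\varphi(x)/\varphi(y)-1|$. We split it in two.

- Where $|x-y|\le R+|y|$, the last factor is at most $C|x-y|/R$. By Schur's test this part has norm at most $C/R$.
- Elsewhere the last factor is at most $C(|x-y|/(R+|y|))^\gamma$. This part has squared Hilbert–Schmidt norm at most $C\int(R+|y|)^{-d-4s}dy\le CR^{-4s}$.

For a large fixed $R$ we conclude that $\|\varphi u\|\le C\|\varphi k_m\|\le C$. Letting $R'\to\infty$ gives $\int|x|^{2\gamma}u^2d\bar\omega\le C$.

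*Conclusion.* Let $F_r$ be $F$ with $\bar\omega$ restricted to $B(0,r)$. By (7),
$$v(0)=F_r(u,v)+\int_{|x|\ge r}uv\,d\bar\omega\le F_r(v)^{1/2}\Big(F(u)^{1/2}+C\int_{|x|\ge r}|u|\Lambda^{1/2}d\bar\omega\Big).$$
By Cauchy–Schwarz the last integral is at most $Cr^{s-\gamma}\log^{1/2}(2+r)\le Cr^{-d-\nu/3}$. The claim follows because $G_m(\omega;0)\le\sup_vv(0)^2/F_r(v)$. ∎

We use this lemma through the following *tail bound*. Suppose that $\Gamma$ is covered by $M$ unit balls. Consider points $z$ for which the hypothesis of Lemma 3 holds for one cell, with $r=\operatorname{dist}(z,\Gamma)$. Then those at distance more than $R\ge2$ from $\Gamma$ have total cost at most $CMR^{-\nu/3}$. In a periodic setting, both the cost and $M$ are counted per period.

### A.3 Controlling the partition

Let $u_z$ be the maximizer for $G(\mu;z)$, where $z\in\Omega$. We have $u_z(z)=G(\mu;z)\ge c$, and by (7) the function $u_z$ is uniformly Hölder near $z$. Hence $u_z\ge c/2$ on $B(z,r_0)$ for a constant $r_0\le1$. Using $u_z$ as a test function gives
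$$G(\omega_q;z)-G(\mu;z)\ge\int u_z^2\,d(\mu-\omega_q).\tag{9}$$

Divide $\Omega$ into congruent cubes of diameter between $r_0/4$ and $r_0/3$, which we call *boxes*. Their masses lie in $[c,C]$. Let $t_B$ be the probability vector with entries $t_{B,q}=\omega_q(B)/\mu(B)$. If $B'$ equals or touches $B$, then (9) yields
$$e(B)\ge c\,(1-t_B\cdot t_{B'})\ge\tfrac c2\|t_B-t_{B'}\|_1.\tag{10}$$

A fractional partition is *$\delta$-clean* if every $t_{B,q}$ is zero or at least $\delta$. A box is *mixed* unless it and all boxes touching it belong entirely to one cell. By (10), a mixed box of a $\delta$-clean partition costs at least $c\delta^2$. Merging cells preserves cleanliness.

**Lemma 4 (removing dust).** *For every $\eta\in(0,1/2)$ there is $\delta>0$ with the following property for large $n$. Any partition $(\omega_q)$, of price $\Delta$ and with any number of cells, can be replaced by a $\delta$-clean fractional partition of price at most $(1+C\eta)\Delta$. Its cells are measures $\omega_q'\le(1+2\eta)\omega_q$, together with some single boxes. The reassigned mass is at most $C\Delta$.*

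*Proof.* Call the part of cell $q$ in $B$ *dust* if $t_{B,q}<\delta$. We first bound the total mass of dust. Fix a large $R$.

By (8), a point $z$ of cell $q$ with $\omega_q(B(z,R))\le R^{-2\nu}$ costs at least $cR^{2\nu}$ per unit mass. Such points have total mass at most $CR^{-2\nu}\Delta$.

Now let $B$ contain a dust point $z$ of cell $q$ with $\omega_q(B(z,R))>R^{-2\nu}$. For given $B$, at most $CR^{d+2\nu}$ cells have this property. Some box $B'$ within distance $R$ has $t_{B',q}\ge cR^{-d-2\nu}$. Take $\delta$ below half this value, and sum (10) along a chain of boxes from $B$ to $B'$. We get $e(B(z,CR))\ge cR^{-d-2\nu}$, so there are at most $CR^{2d+2\nu}\Delta$ such boxes $B$.

The mass of dust is therefore at most
$$C\big(R^{-2\nu}+\delta R^{3d+4\nu}\big)\Delta.$$
Choose $R$ and then $\delta$ to make this at most $\eta^2\Delta$.

Let $\epsilon_B$ be the fraction of dust in $B$. If $\epsilon_B>\eta$, make $B$ a new cell. There are at most $C\eta\Delta$ such boxes, each with $N\le C$. In every other box, delete the dust and multiply the remaining parts by $(1-\epsilon_B)^{-1}$.

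Then $\omega_q'\le(1+2\epsilon)\omega_q$, where $\epsilon=\min(\epsilon_B,\eta)$ on $B$. By (5),
$$\sum_qN(\omega_q')-\sum_qN(\omega_q)\le2\int\epsilon\,de+2\int\epsilon\,G(\mu;z)\,d\mu\le(2\eta+C\eta^2)\Delta.\qquad∎$$

**Lemma 5 (one interface).** *Fix $\delta$, and let $(\omega_1,\omega_2)$ be $\delta$-clean. Let $U\subset\Omega$ be cubes of any orientation and of side $T\to\infty$, with $\ell U$ shrinking to a point $x_0$. In coordinates where $U=[-T/2,T/2]^d$, suppose that the misplaced mass satisfies*
$$\omega_2(U\cap\{z_d>0\})+\omega_1(U\cap\{z_d<0\})=o(T^d).$$
*Then $\liminf T^{1-d}e(U)\ge\tau p(x_0)^\alpha$.*

*Proof.* We build a profile that costs almost no more than $e(U)$. Put $p_0=p(x_0)$. We may assume $e(U)=O(T^{d-1})$, so that $U$ contains $O(T^{d-1})$ mixed boxes.

Bound the misplaced mass by $\epsilon T^d$, with $1/T\le\epsilon\to0$, and set $V=\epsilon^{-1/4}$. By averaging, there is $H\in[\sqrt\epsilon\,T,2\sqrt\epsilon\,T]$ such that the slabs $U\cap\{||z_d|-H|\le V\}$ carry misplaced mass $o(T^{d-1})$. By cleanliness, only $o(T^{d-1})$ boxes in these slabs contain misplaced mass. Note that $V\to\infty$, $V=o(H)$ and $VH=o(T)$.

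*The profile.* Let $Y=(1-T/2,T/2-1)^{d-1}\times(-H,H)$. Subdivide each box contained in $Y$ into cubes $b$ whose side tends to zero so slowly that $\mu(b)=(1+o(1))p_0|b|$ uniformly. Set $w=\omega_1(b)/\mu(b)$ on each $b$. Set $w=1_{z_d>0}$ on the rest of $[-T/2,T/2]^{d-1}\times\mathbb R$, and extend periodically.

Let $e_w$ be the cost measure of this profile with background $p_0$. Both cells are uniformly thick on their supports. Inside the boxes this follows from cleanliness. Every other point is within distance one of the complement of $Y$, where the profile is flat. So $e_w$ has bounded density.

*Its cost.* Let $\Gamma=\operatorname{supp}w\cap\operatorname{supp}(1-w)$. Call a mixed box *inner* if it has distance at least $V/2$ from $Y^c$. In one period, $\Gamma$ is covered by the closures of the inner boxes and by $o(T^{d-1})$ further unit balls. Indeed, the lateral boundary requires $O(VHT^{d-2})$ balls, and near the top and bottom only boxes with misplaced mass contribute.

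Fix $R$. By the tail bound, the points farther than $R$ from $\Gamma$ cost $O(R^{-\nu/3}T^{d-1})$. The points within $R$ of the further balls cost $o(T^{d-1})$.

There remain $O(R^dT^{d-1})$ boxes $B$ within $R$ of an inner box. We claim that $e_w(B)-e(B)\to0$ uniformly over them. Take any sequence of such boxes and recenter. Along a subsequence, $\omega_1$ and $p_0w\,dz$ have the same vague limit, and so do $\omega_2$ and $p_0(1-w)\,dz$. If a limit is nonzero, Lemma 2 shows that the two contributions to the cost have the same limit. If it is zero, cleanliness forces that cell to miss $B$ eventually. This proves the claim.

One period thus costs at most $e(U)+\big(O(R^{-\nu/3})+o(1)\big)T^{d-1}$. By (6) it costs at least $\tau p_0^\alpha T^{d-1}$. Let $n\to\infty$ and then $R\to\infty$. ∎

To treat both theorems at once we use *windows*. These are axis-parallel cubes $W\subset\Omega$ of side $T\to\infty$, of one of two kinds:

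- $W=\Omega$, in which case we set $p_W=p$;
- $\ell W$ shrinks to a point $y$, in which case we set $p_W\equiv p(y)$.

Fractional partitions *converge in $W$* to $\mathcal E$ if the measures $T^{-d}\omega_q|_W$, mapped to the unit cube, converge weakly to $1_{E_q}p_W\,dx$.

**Lemma 6 (lower bound).** *Consider fractional partitions with a bounded number of cells and $e(W)=O(T^{d-1})$. A subsequence converges in $W$ to a partition $\mathcal E$ of finite perimeter. If they are $\delta$-clean for a fixed $\delta$, then along this subsequence*
$$\liminf T^{1-d}e(W)\ge\tau\operatorname{Per}_{p_W}(\mathcal E).$$

*Proof.* Take the function equal to $t_B$ on each box contained in $W$ and to zero elsewhere, and map it to the unit cube. By (10) its total variation is bounded, so a subsequence converges in $L^1$. By (10) with $B'=B$, the limit takes values at the vertices of the simplex. With Assumption 2, this proves the first claim.

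Pass to a further subsequence that realizes the lower limit, along which $T^{1-d}e|_W$, mapped to the closed unit cube, converges weakly to a measure $\mathfrak e$. Let $x$ be an interior point of the cube on the reduced boundary of $E_q$. The blow-ups of $E_q$ at $x$ converge to a half-space [2, Theorem 3.59].

Let $U_0\subset B(0,1)$ be a closed cube of side $a$, bisected parallel to a face by the boundary of that half-space. Given $r_j\to0$, choose $n_j\to\infty$ fast enough, and merge all cells other than $q$. Lemma 5 then applies to the cubes corresponding to $x+r_jU_0$, and gives
$$\liminf_{r\to0}r^{1-d}\,\mathfrak e(x+rU_0)\ge\tau p_W(x)^\alpha a^{d-1}.$$

Finitely many disjoint such cubes cover an arbitrarily large fraction of the equatorial disc. So the $(d-1)$-dimensional density of $\mathfrak e$ at $x$ is at least $\tau p_W(x)^\alpha$. A Radon measure whose upper density is at least $t$ on a Borel set dominates $t\mathcal H^{d-1}$ on that set [2, Theorem 2.56]. Hence $\mathfrak e\ge\tau p_W^\alpha\mathcal H^{d-1}|_J$. ∎

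**Lemma 7 (upper bound).** *Let $\mathcal E$ be polyhedral and let $w$ be a profile. There are partitions of the data in $W$, converging to $\mathcal E$, such that*
$$\limsup T^{1-d}e(W)\le\tau(w)\operatorname{Per}_{p_W}(\mathcal E)+C.$$
*For $W=\Omega$ the term $C$ can be dropped. In that case the partitions induced by $\mathcal E$ satisfy $T^{1-d}e(W)\to\tau(1_{z_d>0})\operatorname{Per}_p(\mathcal E)$.*

*Proof.* Dilate $\mathcal E$ and its interface $J$ to $W$. Tile each face between two cells by a grid of $(d-1)$-dimensional cubes of side $\sqrt T$, called patches. Keep those at distance at least $\sqrt T$ from the edges of the face, from the other faces and from $\partial W$.

On a patch with center $z_0$, insert as many whole periods of $w$ as fit, dilated by $p(\ell z_0)^{-1/(2s)}$. This changes the indicators of the cells only within a bounded distance of $J$. Multiplying the resulting functions by $\mu|_W$ gives a fractional partition. Its cells are uniformly thick on their supports, since the polytopes involved satisfy a uniform cone condition. The cost per unit mass is therefore bounded.

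Fix a large $R$ and split $W$ into four regions.

1. The points farther than $R$ from $J\cup\partial W$ cost $O(R^{-\nu/3}T^{d-1})$, by the tail bound.
2. Consider the columns of height $2R$ over the periods at distance at least $T^{1/4}$ from the edge of their patch. After recentering, the two cells converge vaguely, along subsequences, to those of the dilated profile. By Lemma 2 and (6), the total cost of these columns divided by $T^{d-1}$ tends to $\tau(w)\operatorname{Per}_{p_W}(\mathcal E)$, as $n\to\infty$ and then $R\to\infty$.
3. Consider the points within $R$ of $\partial W$ and farther than $T^{1/4}$ from $J$. Around them, their cell coincides with $\mu|_W$. By thickness and Lemma 3 they cost at most $CT^{d-1}$. If $W=\Omega$, the cell and $\mu$ have the same vague limits around them, so by Lemma 2 they cost $o(T^{d-1})$.
4. The remaining points are covered by $o(T^{d-1})$ unit balls, and so cost $o(T^{d-1})$.

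This proves the bound for a fractional partition. For the flat profile nothing was changed, which proves the last assertion.

Finally, $e(W)=\sum_qN(\omega_q)-\int_WG(\mu;z)\,d\mu$ is concave in the fractions assigned to the modified data points. These fractions range over a product of simplices, so some vertex costs no more. That vertex is a partition of the data. It converges to $\mathcal E$ because the modified points have mass $O(T^{d-1})$. ∎

### A.4 Proofs of the main results

**Proof of Proposition 2.** By Lemma 7 it remains to compute $\tau_\flat$. For $m>0$, take the Fourier transform in the first $d-1$ variables. This writes $G_m(1_{z_d>0};z)$ and $G_m(1;z)$ as integrals of their one-dimensional analogues against $(2\pi)^{1-d}d\xi'$. Lemma 2 and monotone convergence extend this to $m=0$.

Fix $\xi'\ne0$ and put $b(\xi_d)=|\xi|^{-2s}$. Let $\kappa$ and $\tilde\kappa$ be the one-dimensional inverse transforms of $b/(1+b)$ and $\log(1+b)$. They are even, continuous and exponentially decaying. Define $g$, supported on $t\ge0$, by
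$$1+\hat g=\exp\big(-\widehat{\tilde\kappa1_{t>0}}\big).$$

Let $\mathcal B$ be the convolution with symbol $b$, either on the line or compressed to the half-line. In both cases the Wiener–Hopf factorization reads
$$(I+\mathcal B)^{-1}=(I+g\,*)(I+g\,*)^*.$$
The posterior variance is the diagonal of the kernel of $I-(I+\mathcal B)^{-1}$. At $t>0$ the variances for the half-line and the line therefore differ by $\int_t^\infty g^2$. Integrating in $t$ gives $\int_0^\infty tg^2$.

On the line, the factorization says that $-\kappa(t)=g(t)+\int g(t+v)g(v)\,dv$ for $t>0$. Differentiating the definition of $\hat g$ gives $tg=-(\delta_0+g)*(t\tilde\kappa1_{t>0})$. Together these yield
$$\int_0^\infty tg^2\,dt=\int_0^\infty t\kappa\tilde\kappa\,dt.$$
Now integrate in $\xi'$, and double the result to count both cells. Plancherel's theorem applies because $z_dk$ and $\tilde k$ are in $L^2$, and it gives the stated formula. ∎

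**Proof of Proposition 3.** The upper bound holds by definition. For Lebesgue measure and $m=0$, the maximizer at $z$ is $k(\cdot-z)$. The argument for (9), periodicity and the symmetry of $k$ give
$$\tau(w)\ge2\int k(h)^2\ S^{1-d}\!\!\int_{[0,S]^{d-1}\times\mathbb R}w(z)\big(1-w(z-h)\big)\,dz\,dh.$$
The inner integrand is nonnegative and at least $w(z)-w(z-h)$, whose integral is $S^{d-1}h_d$. Hence $\tau(w)\ge2\int_{h_d>0}h_dk(h)^2dh$. ∎

**Proof of Theorem 4.** Part 1 is Lemma 6 with $W=\Omega$.

For part 2 we may assume $\Delta(\Pi_n)=O(\ell^{1-d})$. Apply Lemma 4, and merge the new cells into the first cell. The reassigned mass is $o(\ell^{-d})$, so the limit is still $\mathcal E$. Lemma 6 gives
$$\tau\operatorname{Per}_p(\mathcal E)\le(1+C\eta)\liminf\ell^{d-1}\Delta(\Pi_n).$$
Let $\eta\to0$.

For part 3 we use the density theorem of [3]. Every partition of a bounded Lipschitz domain into $Q$ sets of finite perimeter is an $L^1$ limit of polyhedral partitions into $Q$ sets, with convergence of the interface integrals of bounded continuous weights. Apply Lemma 7 to these partitions, with profiles satisfying $\tau(w)\to\tau$, and take a diagonal sequence. Part 2 supplies the matching lower bound. ∎

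**Proof of Theorem 5.** Size constraints on a partition $\mathcal E$ can be made strict at arbitrarily small extra area. It suffices to remove a small cube around a density point of each cell and make these cubes new cells. Partitions of the sample converging to the result then satisfy the constraint for large $n$.

*Part 1.* Merging two nonempty cells strictly lowers $\Delta$. Indeed, their block diagonal kernel matrix is the average of their joint matrix and its conjugate by a diagonal sign matrix. These two matrices differ because $K>0$, and the trace in (1) is strictly concave. So an optimal partition has at most one nonempty cell of size at most $\beta n/2$, which bounds the number of cells.

Part 3 of Theorem 4 gives $\limsup\ell^{d-1}\Delta^*(\beta)\le\tau\operatorname{Per}_p(\mathcal E)$ for every admissible $\mathcal E$. By parts 1 and 2, optimal partitions have subsequential limits, which are admissible and satisfy the reverse inequality. These limits are therefore minimizers, and the values converge.

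*Part 2.* Fix $\eta$, and then a large $L$. Tile $\mathcal X$ by congruent cubes of side $h\sim L\beta^{1/d}$. They correspond to windows of side $T=h/\ell\to\infty$. We write $y$ for the center of such a cube.

For the lower bound, apply Lemma 4 to an optimal partition. All resulting cells have mass at most $(1+2\eta)\beta\ell^{-d}$, including the single boxes, since $\beta\ell^{-d}\to\infty$. We claim that, for large $n$, every window satisfies
$$T^{1-d}e(W)\ge\tau p(y)^\alpha(A_d-2\eta)L',\qquad L'=L\Big(\frac{p(y)}{1+2\eta}\Big)^{1/d}.$$

Otherwise take a sequence of violating windows with convergent centers. Merge cells until at most one has less than half the permitted mass in $W$, keeping every mass in $W$ within the permitted bound. This leaves a bounded number of cells and does not increase $e(W)$. Lemma 6 gives a limit partition of the unit cube with volumes at most $(L')^{-d}$. Its area is at least $A(L')(L')^{1-d}$, which is at least $(A_d-\eta)L'$ for large $L$. The lower bound in Lemma 6 now gives a contradiction.

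For the upper bound, partition each window separately, choosing an admissible partition of its data that minimizes $e(W)$. Along any sequence of windows with convergent centers, apply Lemma 7 to a polyhedral approximation of a nearly optimal partition for $A(Lp(y)^{1/d})$, with strict constraints. It follows that, for large $n$, every window satisfies
$$T^{1-d}e(W)\le\tau p(y)^\alpha(A_d+2\eta)\,Lp(y)^{1/d}+C.$$

Sum each bound over the $h^{-d}$ windows. The sums are Riemann sums for $\int p^{\alpha+1/d}$, and $LT^{d-1}h^{-d}\sim\ell^{1-d}\beta^{-1/d}$. The term $C$ contributes a relative error $O(1/L)$, and Lemma 4 a relative error $O(\eta)$. Letting $n\to\infty$, then $L\to\infty$, then $\eta\to0$ completes the proof. ∎
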